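# Joint PD Control Alone Gives Stable Small-Step Walking in Symmetric, Narrow-Hipped 3D Point-Foot Bipeds

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a three-dimensional biped with point feet can walk stably when each motor runs a PD law on its own joint against a clock. Pitch, roll and yaw are neither actuated nor measured, foot contact is not sensed, and no stable reduced orbit is assumed. The robots are rigid multibody systems with identical legs, symmetric links, and hips no wider than the step. The steps are sufficiently small, and the gains lie in a high-gain window. Stability is local and exponential, up to position and heading on the ground. For this class we obtain 1) a closed-form stability criterion for an explicit family of gaits, necessary and sufficient outside borderline cases, and 2) for any compact set of inertial parameters, any friction coefficient and any torque limit, one control law under which every robot in the set walks stably without slipping, scuffing or saturating.

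## 1 Introduction

PD control needs no model, and each motor needs only its own encoder. For fully actuated robots these advantages come with classical stability guarantees [18, 20]. The theory of underactuated walking gives up both. In the hybrid zero dynamics (HZD) framework [2, 19], the joint references are computed from a model, and they are indexed by a phase variable that depends on the attitude of the robot.

Kolathaya [11] brought PD laws into this framework. He proved exponential ultimate boundedness under three hypotheses: the HZD has an exponentially stable orbit, the references vary little with the unactuated coordinates, and ample torque is available. The second hypothesis is best met by references that ignore the unactuated coordinates altogether. The controller is then a bank of independent servos playing back a recording, and nothing in it is designed to keep the robot from falling.

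We ask whether such a controller can make a point-foot biped walk in three dimensions, and whether one controller can serve robots with very different masses. For symmetric, narrow-hipped robots taking small steps, both answers are yes. The result concerns a true periodic orbit of the full multibody model, and it includes the contact and torque constraints.

**Earlier work.** Lateral balance is usually treated as a task for feedback [12]. Stable 3D point-foot gaits have been obtained with state feedback and numerically computed multipliers [4, 8], and with stepping controllers based on a pendulum model [21]. Razavi et al. [16] proved that a 3D linear inverted pendulum with attitude-dependent foot placement self-synchronizes when its steps are wider than they are long. Its energy remains neutrally stable. A related width threshold appears in Section 6.

Stability without attitude feedback is known in special cases. Aoi and Tsuchiya [3] analyzed approximate solutions of a planar walker driven by a rhythmic signal. Mombaur et al. [15] found open-loop stable gaits by numerical optimization, and Coleman et al. [6] found a stable 3D passive walker by optimizing its parameters. Kyle et al. [13] built an open-loop 3D walker whose large curved feet make it statically stable. We know of no earlier proof of open-loop stable walking for a class of 3D multibody robots with point feet.

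**Approach.** A robot that leans toward its swing foot lands early, so the timing of touchdown supplies a restoring torque. In the limit of small steps, this torque can place all five multipliers of the unactuated motion on the unit circle. Stability is then decided at second order in the step size, where impact losses compete with gyroscopic and nonlinear terms. We split the impact into a time-reversible part and a remainder. Reversibility shows that the competing terms do not change the moduli of the multipliers, and the effect of the remainder can be computed explicitly.

Several ingredients are borrowed. Small-step expansions were used for passive walkers in [5, 7], and damping of rocking by impacts goes back to Housner [9]. The use of symmetry to analyze gaits appears in [1, 17]; see [14] for reversible maps. The gain scaling is that of [11].

**Organization.** Section 2 gives the model. Section 3 introduces the control law and its zero dynamics. Section 4 states the results, and Section 5 proves them. Section 6 evaluates the criterion in special cases.

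## 2 Robot walking model and control

**Notation.** The standard basis of $\mathbb R^3$ is $\mathbf e_1$ (forward), $\mathbf e_2$ (left), $\mathbf e_3$ (up). Identity matrices are written $\mathbf 1$. Superscripts $-$ and $+$ mark values just before and after an impact.

### 2.1 Robot model

The robot is a tree of rigid links with $m$ motorized revolute joints, whose angles form $q^a\in\mathbb R^m$. One link is the pelvis, and its attitude $R\in SO(3)$ is unactuated. Two legs end in point feet, and the ground is horizontal. Collisions between links are not modeled. The posture $q^a=0$, $R=\mathbf 1$ is called *upright*.

**Assumption 1.** *The following hold in the upright posture.*

1. *The legs are translates of each other, with feet at $\pm la\mathbf e_2$ and hips at $l(\mathbf e_3\pm a\mathbf e_2)$, where $l>0$ and $a\ge0$. Each hip is a pitch joint (axis $\mathbf e_2$) followed by a roll joint (axis $\mathbf e_1$).*
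2. *When the legs are slid together so that $a=0$, each link has a diagonal inertia tensor and its center of mass on the vertical line through the feet. Each joint axis then meets this line and is parallel to a coordinate axis.*
3. *At $a=0$, the kinetic energy of the free robot is positive definite, and its center of mass has height $h>0$.*

Knees, a jointed torso and heavy legs are all allowed. We collect the geometric and inertial parameters other than $a$ in a vector $\mathsf p$.

Let $M$ be the total mass. Let $I_1,I_2,I_3$ be the pitch, roll and yaw moments of inertia about the feet, in the upright posture with $a=0$. Their axes are $\mathbf e_2,\mathbf e_1,\mathbf e_3$ respectively. By the parallel axis theorem,
$$\kappa_j:=Mh^2/I_j\in(0,1),\qquad j=1,2.$$

**Continuous dynamics.** The stance foot acts as a spherical joint. We express all vectors in the pelvis frame, which removes position and heading from the equations. Let $\Gamma=R^T\mathbf e_3$, and let $\Omega$ be the angular velocity of the pelvis. Let $c(q^a)$ be the center of mass and $\Pi$ the angular momentum, both relative to the stance foot. With joint torques $u$, the equations of motion are
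$$\dot\Gamma=\Gamma\times\Omega,\qquad \dot\Pi=\Pi\times\Omega+Mg\,\Gamma\times c,\qquad \Pi=\mathbb I(q^a)\Omega+\mathbb A(q^a)\dot q^a,\tag{1}$$
$$\ddot q^a=N(q^a)u+f_a(\Gamma,\Pi,q^a,\dot q^a).\tag{2}$$
Here $\mathbb I$ is the inertia tensor about the stance foot, and $\mathbb A\dot q^a$ is the angular momentum due to joint motion. The matrix $N$ is the joint block of the inverse mass matrix, so it is symmetric positive definite. All coefficients are smooth and depend on which foot is in stance.

Let $d(q^a)$ be the vector from the right foot to the left foot. The swing foot has height $H=\pm\Gamma\cdot d$. In formulas that depend on the stance, the upper sign refers to stance on the right foot.

**Discrete dynamics.** We use the rigid impact model of [10], as in [11]. An impulse $\Lambda$ at the landing foot brings that foot to rest. The other foot is released, and the motors exert no impulse. Angular momentum about the landing foot is conserved. When the left foot lands, this gives
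$$\Pi^+=\Pi^--d\times p^-,\tag{3}$$
where $p$ is the linear momentum. Both $\Lambda$ and the velocity jump are linear in the velocity of the landing foot, with coefficients smooth in $(q^a,a)$.

**Proposition 1.** *At $a=0$, the upright posture is an equilibrium of (1)–(2) with $u=0$. A vertical impulse at a foot in this posture produces a pure vertical translation of the free robot. The height $H$ vanishes to second order at $(\Gamma_1,\Gamma_2,q^a,a)=0$.*

The proof is in Appendix A.

### 2.2 Admissible motions

The model is physically valid only when the ground can supply the required forces.

**Definition 1.** *Given a friction coefficient $\mu>0$ and a torque limit $\bar u>0$, a motion is admissible if:*

- *$H>0$ between impacts, and each foot lands and lifts with nonzero vertical speed;*
- *the ground force and the impulse lie in the open friction cone with coefficient $\mu$;*
- *$|u_i|<\bar u$ for every joint.*

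## 3 PD tracking with underactuation

### 3.1 Outputs and control

Fix a smooth even function $\sigma$ such that
$$\sigma(t+1)=-\sigma(t),\qquad \sigma=1\text{ near }t=0,\qquad 1-2t\le\sigma(t)\le1\text{ on }[0,\tfrac12].\tag{4}$$
An example is $\cos\pi t$ with its peaks widened into short plateaus. Choose a step time $T>0$, an amplitude $\alpha>0$ and a ratio $\beta>0$, with $a\le\alpha\beta$. The reference $q^a_d(t)$ is as follows.

| Joint | Left | Right |
|---|---|---|
| Hip pitch | $-\alpha\sigma(t/T)$ | $\alpha\sigma(t/T)$ |
| Hip roll | $\alpha\beta-a$ | $-(\alpha\beta-a)$ |

All other joints have reference zero. Thus the legs are slightly splayed, swing like scissors, and pause at each end of the swing. With $e=q^a-q^a_d(t)$, the control law is
$$u=-\epsilon^2e-k\epsilon\,\dot e,\tag{5}$$
where $k>0$ is fixed and $\epsilon$ is large. The clock is never reset.

From now on we measure time in units of $T$, which preserves the form of (5). Put
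$$\gamma=gT^2/h,\qquad \omega_j=\sqrt{\gamma\kappa_j},\qquad \delta(t)=(\sigma(t),\beta),\qquad b=(1,\beta).$$
Along the reference, with $\phi=\alpha\beta-a$,
$$d=2l\big(\cos\phi\,\sin\alpha\sigma,\ a+\sin\phi,\ 0\big)=2l\alpha\,(\delta,0)+O(\alpha^3).\tag{6}$$
To leading order the step length is $2l\alpha$, and $\beta$ is the ratio of step width to step length.

### 3.2 Exponential stability via Poincaré maps

Let $J=\mathrm{diag}(1,-1,1)$. By Assumption 1, reflecting a motion by $J$ and exchanging the names of the legs gives another motion. This *mirror map* is
$$(\Gamma,\Pi,q^a,\dot q^a)\mapsto(J\Gamma,-J\Pi,\Sigma q^a,\Sigma\dot q^a),$$
where $\Sigma$ is a signed permutation matrix. Since $\Sigma q^a_d(t)=q^a_d(t+1)$, the closed loop is invariant under the mirror map combined with a unit time shift.

Define the Poincaré map $P$ by starting on the right foot at $t=-\frac12$, flowing through the touchdown near $t=0$ until $t=\frac12$, and applying the mirror map.

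**Definition 2.** *A gait is the motion generated by a fixed point of $P$. It is locally exponentially stable (LES) if that fixed point is, or equivalently if all its multipliers lie in the open unit disc.*

Position and heading are not part of the state. They are symmetries of the closed loop, so they cannot be asymptotically stable.

### 3.3 Zero dynamics

The *zero dynamics* consists of (1) and (3) with $q^a=q^a_d(t)$. We do not assume that $e=\dot e=0$ is invariant under the closed loop or its impacts.

Write $a=\alpha\bar a$ with $\bar a\in[0,\beta]$. Introduce scaled coordinates $z=(\theta,\xi,\zeta)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$ by
$$(\Gamma_1,\Gamma_2)=-\frac{\alpha l}{h}\theta,\qquad \Pi=\frac{\alpha l}{h}\,(-I_2\xi_2,\ I_1\xi_1,\ I_3\zeta).\tag{7}$$
They represent tilt, tilt momentum and yaw momentum.

If a smooth function $G$ vanishes to order $j$ at the origin, then $\alpha^{-j}G(\alpha x)$ extends smoothly to $\alpha=0$. By Proposition 1, the scaled equations and $H/\alpha^2$ therefore extend smoothly to $\alpha=0$. The same holds for the full system when $e$ and $u$ are also divided by $\alpha$.

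**Proposition 2.** *At $\alpha=0$, the continuous zero dynamics is*
$$\dot\theta_j=\xi_j\mp\kappa_j\dot\delta_j,\qquad \dot\xi_j=\omega_j^2(\theta_j\pm\delta_j),\qquad \dot\zeta=0,\tag{8}$$
*and $H/\alpha^2$ is a positive multiple of $\mp\delta\cdot\theta$.*

During the pause, the zero dynamics moves as one rigid body. So (3) is the plastic impact of that body. Let $\Lambda_r$ be the impulse of this rigid-body impact, regarded as a function of the pre-impact state. Put $s_\alpha=2l^2\alpha^2/h^2$, and embed (3) in the family
$$\Pi^+=\Pi^--\tfrac12\,d\times(p^-+p^+)+\frac{s}{2s_\alpha}\,d\times\Lambda_r.\tag{9}$$
Here $p=M(\mathbb I^{-1}\Pi)\times c$ on each side of the impact. For small $\alpha$, this linear equation determines $\Pi^+$ uniquely. In the physical impact $p^+-p^-=\Lambda_r$, so $s=s_\alpha$ recovers (3).

Let $\rho_{\alpha,s}$ be the Poincaré map of the zero dynamics with impact law (9). The mirror map acts on $z$ as
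$$\mathcal Mz=(\theta_1,-\theta_2,\xi_1,-\xi_2,-\zeta).$$
We also use the involution $\mathcal Rz=(-\theta,\xi,-\zeta)$, which commutes with $\mathcal M$.

**Proposition 3.** *In the coordinates (7), the law (9) is smooth in $(\alpha,s)$ near $(0,0)$. At $\alpha=0$ it reads*
$$\xi^+=(\mathbf 1-s\,\nu b^T)\xi^-,\qquad \zeta^+=(1-sr_3)\zeta^-,\tag{10}$$
*where*
$$\nu=(\kappa_1,\kappa_2\beta),\qquad r_3=\frac{Mh^2}{I_3}\big[(1-\kappa_1)\beta^2+1-\kappa_2\big]>0.$$
*For $s=0$ and every small $\alpha$, the zero dynamics is reversible: if $z(t)$ is a solution with one touchdown in the pause around $t=0$, then so is $\mathcal Rz(-t)$.*

Propositions 2 and 3 are proved in Appendix B.

## 4 Main results

Assumption 1 is in force throughout, and $T,\beta,k,\sigma$ are fixed. Constants in $O(\cdot)$ are independent of $\alpha$, $\epsilon$ and $\bar a$, and are locally uniform in $\mathsf p$.

Write $C_j=\cosh\omega_j$, $S_j=\sinh\omega_j$ and $n=b\cdot\nu=\kappa_1+\kappa_2\beta^2$. Define
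$$v=\kappa_1\omega_1\coth\frac{\omega_1}2+(1-\kappa_1)\omega_1^2\int_0^{1/2}\frac{\sinh\big(\omega_1(\frac12-t)\big)}{\sinh(\omega_1/2)}\,\sigma(t)\,dt+\beta^2\omega_2\tanh\frac{\omega_2}2,\tag{11}$$
$$F(\chi)=\frac{\omega_1S_1}{C_1-\chi}+\frac{\beta^2\omega_2S_2}{C_2+\chi},\qquad \chi_0=\frac{\kappa_2\beta^2C_1-\kappa_1C_2}{n}.\tag{12}$$
The function
$$Q(\chi)=(C_1-\chi)(C_2+\chi)\,\frac{F(\chi)-v}{v}$$
is a monic quadratic polynomial. Denote its roots by $\chi_\pm$, with $\chi_-\le\chi_+$ when they are real. We call the data *nondegenerate* if the roots are distinct and neither equals $-1$ or $\chi_0$.

The first lemma constructs the limiting gait and identifies $v$ as its scaled landing speed.

**Lemma 1.** *The map $\rho_{0,0}$ has a fixed point $z_0$ whose touchdowns occur at integer times. Along its motion $\zeta=0$. The height $-\delta\cdot\theta$ is positive on $(-1,0)$, with slope $v$ at $t=-1$ and slope $-v$ at $t=0$. Moreover,*
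$$2\kappa_1<v<F(1).\tag{13}$$

The next two lemmas locate the multipliers of the zero dynamics.

**Lemma 2.** *The characteristic polynomial of $D\rho_{0,0}(z_0)$ is*
$$4\lambda^2(\lambda+1)\,Q\!\left(\tfrac12(\lambda+\lambda^{-1})\right).\tag{14}$$
*It does not vanish at $\lambda=1$, so $z_0$ continues to a locally unique fixed point of $\rho_{\alpha,s}$, smooth in $(\alpha,s)$.*

*If $-1<\chi_-<\chi_+<1$, the five multipliers are simple and have modulus one at $(\alpha,s)=(0,0)$. There $\partial_s\log|\lambda|=-r$, where $r=r_3$ for the multiplier $-1$, and $r=r_\pm$ for the pair belonging to $\chi_\pm$:*
$$r_+=n\,\frac{\chi_+-\chi_0}{\chi_+-\chi_-},\qquad r_-=n\,\frac{\chi_0-\chi_-}{\chi_+-\chi_-}.\tag{15}$$

**Lemma 3.** *For small $\alpha$, the physical map $\rho_\alpha:=\rho_{\alpha,s_\alpha}$ has a fixed point $z_\alpha=z_0+O(\alpha)$. If $-1<\chi_-<\chi_+<1$, each of its multipliers satisfies*
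$$\log|\lambda|=-r\,s_\alpha+O(\alpha^3),\tag{16}$$
*with $r$ as in Lemma 2.*

Two more lemmas pass to the PD controlled robot. They use the coordinates $(z,\eta)$, where $\eta=(\epsilon e,\dot e)/\alpha$.

**Lemma 4.** *For small $\alpha$ and large $\epsilon$, the map $P$ is defined on a neighborhood of $(z_0,0)$ that is independent of $\alpha$ and $\epsilon$. On it,*
$$P(z,\eta)=(\rho_\alpha(z),0)+O(1/\epsilon)\quad\text{in the }C^1\text{ norm}.\tag{17}$$
*It has a fixed point $(z_\alpha,0)+O(1/\epsilon)$, at which $DP=\mathrm{diag}(D\rho_\alpha(z_\alpha),0)+O(1/\epsilon)$.*

**Lemma 5.** *Fix $\mu,\bar u>0$. If $\epsilon\ge\alpha^{-2}$ and both $\alpha$ and $\epsilon\alpha^3$ are small enough, the gait of Lemma 4 is admissible. It advances along a straight line by $2l\alpha+O(\alpha^2)$ per step.*

Stability requires the error in (17) to be smaller than the margin in (16), while contact limits the gain from above. Both requirements can be met.

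**Theorem 1.** *Let Assumption 1 hold. Fix $T,\beta,k,\mu,\bar u>0$ and $\sigma$ as in (4). There are $L\ge1$ and $\alpha_0\in(0,L^{-2}]$ with the following property. Whenever*
$$0<\alpha\le\alpha_0,\qquad 0\le a\le\alpha\beta,\qquad L\alpha^{-2}\le\epsilon\le L^{-1}\alpha^{-3},\tag{18}$$
*the control law (5) produces an admissible straight gait that advances by $2l\alpha+O(\alpha^2)$ per step. For nondegenerate data, this gait is LES if and only if*
$$|\chi_0|<1\qquad\text{and}\qquad F(\chi_0)<v<F(-1).\tag{19}$$
*Condition (19) itself implies nondegeneracy. If it fails for nondegenerate data, the gait has a multiplier outside the unit circle.*

**Main theorem.** Condition (19) can be enforced using only a lower bound on $h$ and an upper bound on $I_1/I_2$.

**Theorem 2.** *Let $\mathcal K$ be any compact set of parameter vectors $\mathsf p$ satisfying Assumption 1, for a fixed arrangement of links and joints. Fix $k,\mu,\bar u>0$ and $\sigma$ as in (4). Choose $\beta$ and $T$ so that*
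$$\beta\ge\frac65,\qquad gT^2\Big(1+\beta^2\frac{I_1}{I_2}\Big)\le2h\quad\text{on }\mathcal K.\tag{20}$$
*Then there is $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$ and $0\le a\le\alpha\beta$. The single control law (5) with $\epsilon=\alpha^{-5/2}$ gives every robot in $\mathcal K$ with hip ratio $a$ an admissible LES gait. This gait advances along a straight line by $2l\alpha+O(\alpha^2)$ per step.*

By compactness, the second inequality in (20) holds for all sufficiently small $T$.

## 5 Proofs of Lemmas 1–5 and Theorems 1–2

**Proof of Lemma 1.** On $[-1,0]$, let $Y$ be the unique solution of
$$\ddot Y=\omega_1^2\big(Y+(1-\kappa_1)\sigma\big),\qquad Y(-1)=-\kappa_1,\quad Y(0)=\kappa_1.$$
Since $\sigma$ is odd about $t=-\frac12$, so is $Y$. Set $\zeta=0$ and
$$\theta_1=Y-\kappa_1\sigma,\quad \xi_1=\dot Y,\quad \theta_2=-\beta\left(1-\frac{\cosh\big(\omega_2(t+\frac12)\big)}{\cosh(\omega_2/2)}\right),\quad \xi_2=\dot\theta_2 .$$
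This solves (8) on the right foot, with $\theta(-1)=\theta(0)=0$. Continue it on the left foot by $z(t)=\mathcal Rz(-t)$. The result is continuous at $t=0$, as (10) requires for $s=0$.

Let $z_0=z(-\frac12)$. Its components $\theta_1$ and $\xi_2$ vanish, so $\rho_{0,0}(z_0)=\mathcal M\mathcal Rz_0=z_0$.

**Clearance.** The function $Z=\kappa_1(1+2t)-Y$ vanishes at both ends of $[-\frac12,0]$. On this interval,
$$-\ddot Z+\omega_1^2Z=\omega_1^2\big[(1-\kappa_1)\sigma+\kappa_1(1+2t)\big]\ge0 .$$
The maximum principle gives $Z\ge0$. By (4), $\theta_1\le\kappa_1(1+2t-\sigma)\le0$ and $\sigma\ge0$ there. By symmetry, $\sigma\theta_1\le0$ on all of $[-1,0]$. Hence $-\delta\cdot\theta\ge-\beta\theta_2>0$ on $(-1,0)$.

**Landing speed.** The height is even about $t=-\frac12$, and its slope at $t=0$ is $-b\cdot\xi(0)$. Multiply the equation for $Y$ by $\sinh(\omega_1(t+\frac12))$ and integrate over $[-\frac12,0]$. This shows that $\xi_1(0)$ is the sum of the first two terms of (11). The third term is $\beta\xi_2(0)$, so $b\cdot\xi(0)=v$.

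The first term of (11) exceeds $2\kappa_1$, and the others are positive. Since $\sigma\le1$, the second term is at most $(1-\kappa_1)\omega_1\tanh(\omega_1/4)$. Therefore
$$v<\omega_1\coth\frac{\omega_1}2+\beta^2\omega_2\tanh\frac{\omega_2}2=F(1).\qquad\square$$

**Proof of Lemma 2.** At $\alpha=0$, the variable $\zeta$ decouples and has multiplier $-(1-sr_3)$. Let $(x,y)$ be a variation of $(\theta,\xi)$. In either stance it satisfies
$$\dot x_j=y_j,\qquad \dot y_j=\omega_j^2x_j.\tag{21}$$

**Variation across the impact.** Put $E=\mathbf 1-s\nu b^T$. Touchdown occurs when $b\cdot\theta=0$, so its time varies by $\tau=-b\cdot x^-/(b\cdot\xi^-)$. Thus
$$x^+=x^-+(\xi^--\xi^+)\tau,\qquad y^+=Ey^-+(E\dot\xi^--\dot\xi^+)\tau .$$
By (8), $\dot\xi^--\dot\xi^+=2\gamma\nu$. It follows that
$$x^+=Ex^-,\qquad y^+=Ey^--K_s\,\nu\,(b\cdot x^-),\tag{22}$$
where $K_s=(2\gamma-s\,b\cdot\dot\xi^-)/(b\cdot\xi^-)$ is real, and $K_0=2\gamma/v$ on the gait of Lemma 1.

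The flow of (21) commutes with the mirror map. So the tilt block of the Jacobian is similar to the composition of (22), the unit-time flow of (21), and the mirror map. We work with this composition and write $(x,y)$ for pre-impact values.

**Multipliers at $s=0$.** For $\lambda\ne0$, put
$$\lambda_1=\lambda,\quad\lambda_2=-\lambda,\quad\chi=\tfrac12(\lambda+\lambda^{-1}),\quad\Delta_1=C_1-\chi,\quad\Delta_2=C_2+\chi.$$
The eigenvector equations consist of (22) and
$$C_jx_j+\frac{S_j}{\omega_j}y_j^+=\lambda_jx_j,\qquad \omega_jS_jx_j+C_jy_j^+=\lambda_jy_j .$$
The latter are equivalent to
$$y_j^+=\frac{\omega_j}{S_j}(\lambda_j-C_j)x_j,\qquad y_j=\frac{\omega_j}{S_j}(C_j-\lambda_j^{-1})x_j.\tag{23}$$
Equation (22) then becomes $v\Delta_jx_j=b_j\omega_jS_j\,(b\cdot x)$. The polynomial $Q$ is positive at $C_1$ and $-C_2$, so $\Delta_1\Delta_2\neq0$ at its roots. At a root we obtain the solution
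$$x_j=\frac{b_j\omega_jS_j}{v\Delta_j},\qquad b\cdot x=\frac{F(\chi)}v=1.\tag{24}$$

Regard $v$ temporarily as a free parameter. For all but finitely many values, the roots of $Q$ are distinct and differ from $\pm1$. We have then found four distinct eigenvalues, which proves (14). By continuity, (14) holds for all $v>0$. By (13), $Q(1)>0$, and the implicit function theorem continues the fixed point.

**Dependence on $s$.** Suppose $-1<\chi_-<\chi_+<1$. The multipliers are then simple and of modulus one by (14). For complex variations, define
$$\mathcal W=\operatorname{Im}(\bar x^TGy),\qquad G=\mathrm{diag}(1/\kappa_1,1/\kappa_2).$$
This quantity is preserved by (21) and by the mirror map. Since $G\nu=b$, we have
$$E^TGE=G-(2s-s^2n)bb^T,\qquad E^TG\nu=(1-sn)b.$$
The term containing $K_s$ in (22) therefore adds a real number to $\bar x^TGy$. For an eigenvector with multiplier $\lambda$, we obtain the exact identity
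$$(|\lambda|^2-1)\,\mathcal W=-(2s-s^2n)\operatorname{Im}\big(\overline{b\cdot x}\ \,b\cdot y\big).\tag{25}$$

At $s=0$, the vector $x$ in (24) is real. Equations (23) and (24) give
$$\operatorname{Im}(b\cdot y)=\frac{\gamma\operatorname{Im}\lambda}{v}\left(\frac{\kappa_1}{\Delta_1}-\frac{\kappa_2\beta^2}{\Delta_2}\right)=\frac{\gamma\operatorname{Im}\lambda}{v\Delta_1\Delta_2}\,n(\chi-\chi_0),$$
$$\mathcal W=\frac{\gamma\operatorname{Im}\lambda}{v^2}F'(\chi)=\frac{\gamma\operatorname{Im}\lambda}{v\Delta_1\Delta_2}\,Q'(\chi)\ne0 .$$
Differentiating (25) at $s=0$ yields $\partial_s\log|\lambda|=-n(\chi-\chi_0)/Q'(\chi)$. Since $Q'(\chi_\pm)=\pm(\chi_+-\chi_-)$, this is (15). $\square$

**Proof of Lemma 3.** The fixed point is supplied by Lemma 2. To estimate its multipliers, first take $s=0$ and any small $\alpha$.

Write $\rho_{\alpha,0}=\mathcal M\Phi$, where $\Phi$ is the evolution from $t=-\frac12$ to $t=\frac12$. Proposition 3 gives $\Phi\mathcal R\Phi=\mathcal R$ near $z_0$. With $\mathcal S=\mathcal M\mathcal R$, this becomes
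$$\rho_{\alpha,0}\circ\mathcal S\circ\rho_{\alpha,0}=\mathcal S.\tag{26}$$
Hence $\mathcal S$ maps fixed points to fixed points. Since $\mathcal Sz_0=z_0$, the locally unique fixed point is invariant under $\mathcal S$.

Differentiating (26) there shows that the Jacobian is similar to its inverse. The Jacobian is real, so its spectrum is invariant under $\lambda\mapsto1/\bar\lambda$. Near each of the five simple multipliers at $\alpha=0$ there is exactly one eigenvalue, which must therefore satisfy $\lambda=1/\bar\lambda$.

Thus the smooth function $\log|\lambda(\alpha,s)|$ vanishes identically on $s=0$. By Lemma 2,
$$\log|\lambda(\alpha,s)|=s\big(-r+O(\alpha+|s|)\big).$$
Taking $s=s_\alpha$ gives (16). $\square$

**Proof of Lemma 4.** This is a singular perturbation argument. We give the estimates because they must hold in $C^1$ and uniformly in $\alpha$.

Let $w=(z,t)$. In either stance, the scaled closed loop has the form
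$$\dot w=f_1(w,\eta),\qquad \dot\eta=\epsilon A\eta+f_2(w,\eta),\qquad A=\begin{bmatrix}0&\mathbf 1\\-N&-kN\end{bmatrix}.\tag{27}$$
Here $e/\alpha=\eta_1/\epsilon$ and $\dot e/\alpha=\eta_2$. For $\epsilon\ge1$, the functions $f_1,f_2$ therefore have uniformly bounded derivatives on bounded sets. So do the scaled height and the scaled impact map. The matrix $A$ depends on $\eta$ only through $\eta_1/\epsilon$. The zero dynamics is $\dot w^0=f_1(w^0,0)$.

On bounded sets, $A=A_0+O(\alpha)$ with $A_0$ constant. The eigenvalues of $A_0$ solve $\lambda^2+kN_i\lambda+N_i=0$, where the $N_i>0$ are the eigenvalues of $N$ in the upright posture with $a=0$. So $A_0$ is Hurwitz. For small $\alpha$, one quadratic Lyapunov function works for all the matrices $A$.

**Solutions.** Let $\tau\in[0,\frac34]$ be the elapsed time, and let $w^0(0)=w(0)$. For bounded initial data and some $c_0>0$,
$$|\eta(\tau)|=O\big(\exp(-c_0\epsilon\tau)|\eta(0)|+1/\epsilon\big).\tag{28}$$
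Thus $\int|\eta|\,d\tau=O(1/\epsilon)$, and Gronwall's inequality gives $w-w^0=O(1/\epsilon)$. For large $\epsilon$, these bounds keep the solution in the bounded set on which they were derived.

**Derivatives.** Variations satisfy
$$\delta\dot w=\partial_wf_1\,\delta w+O(1)\,\delta\eta,\qquad \delta\dot\eta=\big(\epsilon A+O(1)\big)\delta\eta+O(1+\epsilon|\eta|)\,\delta w .$$
After reducing $c_0$, the same Lyapunov function and (28) give
$$|\delta\eta(\tau)|=O\Big(\exp(-c_0\epsilon\tau)|\delta\eta(0)|+\big(\exp(-c_0\epsilon\tau)+1/\epsilon\big)\sup_{[0,\tau]}|\delta w|\Big).\tag{29}$$
For unit initial variations, this implies $\int|\delta\eta|\,d\tau=O((1+\sup|\delta w|)/\epsilon)$. Gronwall's inequality then shows that $\delta w=O(1)$. The integral of $|\partial_wf_1(w,\eta)-\partial_wf_1(w^0,0)|$ is $O(1/\epsilon)$, so a second application gives $\delta w-\delta w^0=O(1/\epsilon)$.

The pair $(\dot w,\dot\eta)$ also solves the variational equation, with $\dot w=O(1)$ and $\dot\eta(0)=O(\epsilon)$. By (29), $\dot\eta=O(1/\epsilon)$ for $\tau\ge\frac14$. Hence the flow equals $(w^0(\tau),0)+O(1/\epsilon)$ in $C^1$, jointly in the initial data and $\tau\in[\frac14,\frac34]$.

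**Composition.** The limiting touchdown is transversal by Lemma 1. The touchdown time and the pre-impact state therefore differ from those of the zero dynamics by $O(1/\epsilon)$ in $C^1$. At $\eta^-=0$, the $w$ component of the impact is the impact of the zero dynamics. The value $\eta^+$ and its derivatives are bounded. Applying the flow estimate to the second half of the step proves (17).

Finally, $\mathbf 1-D\rho_\alpha(z_\alpha)$ has a uniformly bounded inverse by Lemma 2, and $\rho_\alpha$ has uniformly bounded second derivatives. The inverse function theorem gives the fixed point and the estimate for $DP$. $\square$

**Proof of Lemma 5.** Since $1/\epsilon\le\alpha^2$, Lemma 4 and (28) give $\eta=O(\alpha^2)$ up to touchdown. In particular $\dot e^-=O(\alpha^3)$. In each stance, $z$ is within $O(\alpha)$ of the corresponding solution from Lemma 1. Touchdown occurs at $t=O(\alpha)$, inside the pause.

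**Impact.** By (6) and (7), the landing foot has velocity
$$\Omega\times d+\dot d=-hs_\alpha v\,\mathbf e_3+O(\alpha^3).$$
The posture and $a$ are within $O(\alpha)$ of those in Proposition 1. The velocity jump is therefore a translation by $hs_\alpha v\,\mathbf e_3$, up to $O(\alpha^3)$. Consequently
$$\Lambda=Mhs_\alpha v\,\mathbf e_3+O(\alpha^3),\qquad \dot e^+=O(\alpha^3).$$
The impulse makes an angle $O(\alpha)$ with the vertical. The released foot rises with speed $hs_\alpha v+O(\alpha^3)>0$.

**Torques and forces.** We now have $\eta^+=O(\alpha^2)$. By (28), $\eta=O(\alpha^2)$ throughout the gait. Hence
$$u=-\alpha\epsilon(\eta_1+k\eta_2)=O(\epsilon\alpha^3).$$
The ground force is a smooth function of the state, $a$ and $u$. It equals the weight at the upright equilibrium, so along the gait it differs from the weight by $O(\alpha+\epsilon\alpha^3)$. This gives the torque and friction conditions.

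**Clearance.** The scaled height and its time derivative are smooth functions of $(w,\eta)$. They are therefore within $O(\alpha)$ of their values in Lemma 1. The limiting height is positive inside a stance and has simple zeros at its ends. The actual height vanishes at the ends of the actual stance, so it is positive in between.

All these inequalities are strict. Nearby motions thus have the same sequence of events and are described by $P$.

**Progress.** Each step is the image of the previous one under a fixed orientation-reversing isometry of the ground. The square of that isometry is a translation. Since $\Omega=O(\alpha)$, equation (6) shows that the translation has length
$$2l\alpha\,|(1,\beta)+(1,-\beta)|+O(\alpha^2)=4l\alpha+O(\alpha^2).\qquad\square$$

**Proof of Theorem 1.** For large $L$ and small $\alpha_0$, Lemmas 4 and 5 give the gait and its admissibility.

On $[-1,1]$, the polynomial $Q$ has the sign of $F-v$, and $Q(1)>0$ by (13). So (19) is equivalent to the roots being real with
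$$-1<\chi_-<\chi_0<\chi_+<1.\tag{30}$$
In particular, (19) implies nondegeneracy.

For nondegenerate data, (14) has five distinct nonzero roots. The matrix $\mathrm{diag}(D\rho_\alpha(z_\alpha),0)$ can therefore be diagonalized with a uniformly bounded condition number. Apply Gershgorin's theorem in that basis. It shows that $DP$ has one eigenvalue within $O(1/\epsilon)$ of each multiplier of $\rho_\alpha$, and that its other $2m$ eigenvalues are $O(1/\epsilon)$. By (18), these errors are $O(\alpha^2/L)$.

There are three cases.

1. If (30) holds, then $r_+,r_-,r_3>0$. By (16), all multipliers of $P$ lie inside the unit circle for large $L$ and small $\alpha_0$.
2. If both roots lie in $(-1,1)$ but (30) fails, one of $r_\pm$ is negative. The same estimates give a multiplier outside the unit circle.
3. Otherwise some root, possibly complex, lies outside $[-1,1]$. Then (14) has a root with $|\lambda|>1$, and this multiplier persists for small $\alpha$. $\square$

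**Proof of Theorem 2.** We verify (19) on $\mathcal K$. Since $I_1/I_2=\kappa_2/\kappa_1$, the second condition in (20) says that
$$\gamma n\le2\kappa_1.$$
In particular $\gamma<2$ and $\omega_j^2<2$. On this range, $C_j-1\le\omega_j^2$ and $1<S_j/\omega_j<1.37$.

**Position of $\chi_0$.** From (12),
$$n(1-\chi_0)=\kappa_1(1+C_2)-\kappa_2\beta^2(C_1-1)>\kappa_1(2-\gamma\kappa_2\beta^2)>0,$$
$$n(1+\chi_0)=\kappa_2\beta^2(1+C_1)-\kappa_1(C_2-1)>\kappa_2(2\beta^2-\gamma\kappa_1)>0.$$
Hence $|\chi_0|<1$.

**Lower bound on $v$.** At $\chi_0$ we have $\kappa_1/\Delta_1=\kappa_2\beta^2/\Delta_2=n/(C_1+C_2)$. Using $S_j/\omega_j<C_j$ and (13),
$$F(\chi_0)=\gamma n\,\frac{S_1/\omega_1+S_2/\omega_2}{C_1+C_2}<\gamma n\le2\kappa_1<v.$$

**Upper bound on $v$.** We have
$$F(-1)-F(1)=\frac{2\beta^2\omega_2}{S_2}-\frac{2\omega_1}{S_1}>2\Big(\frac{1.44}{1.37}-1\Big)>0.$$
By (13), $v<F(1)<F(-1)$.

Thus Theorem 1 gives an LES gait at every point of $\mathcal K$. Its constants are locally uniform in $\mathsf p$, so by compactness one pair $L,\alpha_0$ serves all of $\mathcal K$. The gain $\epsilon=\alpha^{-5/2}$ satisfies (18) because $\alpha\le L^{-2}$. Neither the reference nor the gains depend on $\mathsf p$. $\square$

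## 6 Results

This section evaluates the criterion in special cases. The numbers come from the closed-form expressions; we report no simulations.

**A threshold for step width.** As $T\to0$, formulas (11) and (12) give
$$v\to2\kappa_1,\qquad F(-1)\to2\beta^2,\qquad F(\chi_0)\to0,\qquad \chi_0\to\frac{\kappa_2\beta^2-\kappa_1}{n}\in(-1,1).$$
If $\beta^2>\kappa_1$, then (19) holds for small $T$. If $\beta^2<\kappa_1$, then $Q$ is negative at both $-1$ and $\chi_0$, so the data are nondegenerate and (19) fails. Theorem 1 therefore gives the following.

**Corollary 1.** *Suppose $\beta^2\ne\kappa_1$, and fix a sufficiently small $T$. The gait of Theorem 1 is LES if and only if*
$$\beta>\sqrt{Mh^2/I_1}.$$

Within this family, fast walking is stable only with a wide stance. As the mass concentrates at one point the threshold tends to $1$, the value found for self-synchronization in [16].

**A numerical example.** Take $\kappa_1=\kappa_2=\frac34$, the value for a slender uniform rod, with $\gamma=\frac34$ and $\beta=1.2$. For $h=1$ m, the step time is about $0.28$ s. For every $\sigma$ satisfying (4), we obtain these approximate values.

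| $\chi_0$ | $F(\chi_0)$ | $v$ | $F(-1)$ | $r_+$ | $r_-$ |
|---|---|---|---|---|---|
| 0.23 | 1.16 | 1.98–1.99 | 3.28 | 0.73 | 1.10 |

Condition (19) holds with a wide margin. For a small step length $\ell=2l\alpha$, the two pairs of tilt multipliers of the zero dynamics have moduli close to $1-0.37(\ell/h)^2$ and $1-0.55(\ell/h)^2$.

**One motor.** When $a=\alpha\beta$, the roll references vanish and the roll joints may be omitted. The proofs also use the pelvis only as a frame in which the legs move symmetrically. They therefore apply to two rigid legs joined by a single pitch motor, with the frame that bisects the legs in place of the pelvis. This is a spatial version of the two-link walker of [11], with the single reference $2\alpha\sigma(t/T)$. The remaining parts of Assumption 1 are still required.

**Small asymmetries.** Fix an LES gait from Theorem 1. The map over two steps can be defined without mirror symmetry, and it depends smoothly on all parameters of the robot. Its stable fixed point and the strict inequalities of Definition 1 persist under sufficiently small changes of those parameters, including changes that violate Assumption 1. The perturbed robot may follow a curved path.

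## 7 Conclusions

For symmetric, narrow-hipped 3D bipeds with point feet, independent joint PD loops driven by a clock can produce locally exponentially stable walking with small steps. Touchdown timing restores balance, and the impacts damp pitch, roll and yaw rate. One controller serves any compact set of such robots while respecting given friction and torque limits.

The result is asymptotic in the step size. We have not estimated $\alpha_0$, the basin of attraction or the tolerated asymmetry. The contraction per step is only of order $\alpha^2$, and the gains we use grow as the steps shrink. Long steps, wide hips and strongly asymmetric bodies remain open.

## Appendix A: Proof of Proposition 1

Take $a=0$ and the upright posture. Rotation about an axis that meets the vertical line gives every point of that line a horizontal velocity. So in any motion of the free robot through this posture, both feet and all link centers of mass have the same vertical velocity.

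With one foot pinned, this common velocity is zero. The potential energy is thus stationary, which gives the equilibrium. The swing height is stationary for the same reason. Changing $a$ moves the feet horizontally, so $H$ vanishes to second order in all the stated variables.

For the free robot, pair a unit vertical translation with an arbitrary velocity in the kinetic energy metric. The result is the total vertical momentum, which is $M$ times the vertical velocity of either foot. So the generalized momentum of that translation equals the generalized impulse of $M\mathbf e_3$ applied at a foot. Since the metric is positive definite, this impulse produces exactly that translation. $\square$

## Appendix B: Proofs of Propositions 2 and 3

Let $U=\mathrm{diag}(-1,-1,1)$ be the half-turn about the vertical axis of the pelvis frame. Along the reference, $U$ preserves the inertial data of the robot and exchanges the legs. In particular, the horizontal part of $c$ in this frame is $\pm d/2$.

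**Continuous dynamics.** To first order, $\mathbb A\dot q^a_d$ can be evaluated in the upright posture with $a=0$. There the legs coincide and rotate about the hip with opposite angular velocities, so their momenta relative to the hip cancel. What remains is a translation of the whole robot with velocity $\pm\dot d/2$. Hence
$$\mathbb A\dot q^a_d=\pm Mhl\alpha\,\dot\sigma\,\mathbf e_2+O(\alpha^2),\qquad \mathbb I=\mathrm{diag}(I_2,I_1,I_3)+O(\alpha).$$
It follows that
$$\Omega=\frac{\alpha l}h(-\xi_2,\ \xi_1\mp\kappa_1\dot\sigma,\ \zeta)+O(\alpha^2),\qquad \Gamma\times c=l\alpha\,\mathbf e_3\times(\theta\pm\delta,0)+O(\alpha^2).$$
Substitution in (1) gives (8). Equations (6) and (7) give $H/\alpha^2\to\mp(2l^2/h)\,\delta\cdot\theta$. This proves Proposition 2.

**Impact.** Let $W$ map an impulse at the landing foot of the rigid body to the resulting change in that foot's velocity. Then $\Lambda_r=-W^{-1}(\Omega^-\times d)$. At $\alpha=0$, the matrix $W$ is diagonal, with entries
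$$W_{jj}=\frac1M+\frac{h^2}{I_j-Mh^2}=\frac1{M(1-\kappa_j)}\quad(j=1,2),\qquad W_{33}=\frac1M.$$

The term $d\times(p^-+p^+)$ in (9) vanishes to second order in $\alpha$, and $d\times\Lambda_r$ vanishes to third order. After the scaling (7), they contribute $\alpha$ times a smooth function and $s$ times a smooth function, respectively. To leading order,
$$\Lambda_r=Mhs_\alpha\big((1-\kappa_1)\beta\zeta,\ -(1-\kappa_2)\zeta,\ b\cdot\xi\big).$$
At $\alpha=0$, the jump of $(-I_2\xi_2,I_1\xi_1,I_3\zeta)$ is therefore
$$sMh^2\Big(\beta\,b\cdot\xi,\ -b\cdot\xi,\ -\big[(1-\kappa_1)\beta^2+1-\kappa_2\big]\zeta\Big).$$
This is (10).

**Reversibility.** Along the reference, the left-stance data are obtained from the right-stance data $(\mathbb I,c,\mathbb A\dot q^a_d)$ as $(U\mathbb IU,Uc,U\mathbb A\dot q^a_d)$. Since $\sigma$ is even, $\mathbb I$ and $c$ are even in $t$, while $\mathbb A\dot q^a_d$ is odd. The rotation $U$ preserves cross products. Hence
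$$(\Gamma,\Pi,\Omega)(t)\mapsto(U\Gamma,-U\Pi,-U\Omega)(-t)$$
exchanges solutions of (1) for the two stances. In the coordinates (7), this is $z(t)\mapsto\mathcal Rz(-t)$.

Since $Ud=-d$, the touchdown condition $\Gamma\cdot d=0$ is preserved. At the impact, the transformed values are $\tilde\Pi^\pm=-U\Pi^\mp$ and $\tilde p^\pm=-Up^\mp$. For $s=0$,
$$\tilde\Pi^+-\tilde\Pi^-=U(\Pi^+-\Pi^-)=-\tfrac12\,Ud\times U(p^-+p^+)=-\tfrac12\,d\times(\tilde p^-+\tilde p^+).$$
So the transformed motion also satisfies (9). This proves Proposition 3. $\square$
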